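# Active Model Estimation in Markov Decision Processes without Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the problem of exploring a Markov decision process (MDP) in order to estimate its transition probabilities. Tarbouriech et al. (2020) introduced the algorithm FW-ModEst for this problem and bounded its error in ergodic MDPs, through an analysis that rests on spectral concentration for Markov chains. We give a short, self-contained proof for the same algorithm, with the same episode lengths and rates. The main step is deterministic: a trajectory leaves any set of states as often as it enters it, up to one crossing, and this forces the visit counts to follow the planned occupancy measure. The rest consists of two scalar tail bounds and a telescoping sum. Since mixing is never used, the proof covers all communicating MDPs. It also corrects a normalization factor $\sqrt S$ in the original statement, and we show that this correction is necessary.

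## 1 INTRODUCTION

An agent that wants an accurate model of its environment should spend more time where transitions are noisier. It cannot sample a state-action pair at will, and it initially knows neither where the noise is nor how to get there. Tarbouriech et al. (2020) formalized this *model estimation* problem and proposed FW-ModEst. In each episode, the algorithm plans an occupancy measure by an optimistic Frank-Wolfe step and executes the associated policy. Their main result (their Thm. 1) bounds the error after $n$ steps by an $n^{-1/2}$ term, governed by the best stationary allocation, plus a remainder of order $n^{-5/6}$.

The central difficulty is *tracking*: the observed visits must be shown to follow the plan. The original proof refers for this to the known-model analysis of Tarbouriech and Lazaric (2019), which builds on Berthet and Perchet (2017). That analysis combines a spectral Bernstein inequality for Markov chains (Paulin, 2015), a burn-in lemma and a Frank-Wolfe recursion. The reduction leaves one step unaddressed, because with unknown dynamics the plan is stationary for an optimistic kernel rather than the true one.

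The later analyses we know of follow the same scheme for other objectives. Gu et al. (2026a) assume a known kernel. Gu et al. (2026b) state their rate for unknown communicating MDPs, but import the burn-in and concentration lemmas of Tarbouriech and Lazaric (2019), so their constants still involve a spectral gap. Gu et al. (2026c) also assume that occupancy measures are stable under perturbations of the kernel.

We instead compare observed and planned transitions across cuts of the state space. The ingredients have precedents. Approximate flow conservation of visit counts is classical, and is used for MDPs by Boone and Maillard (2025) and Wang (2026). Cutting along level sets comes from conductance arguments (Sinclair and Jerrum, 1989), and Solan and Vieille (2003) use conductance to study perturbed stationary distributions. Charging model errors to actual visits is standard since Jaksch et al. (2010). Our telescoping step is the anytime online-to-batch inequality of Cutkosky (2019), and our confidence bounds use a refined Pinsker inequality (see, e.g., Seldin, 2025).

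The contributions are as follows. **1)** We prove a deterministic cut lemma that handles sampling error and model error together. It replaces Markov chain concentration and gives the burn-in in one line. **2)** We deduce the average and worst-case guarantees of FW-ModEst without using any lemma of the earlier analyses. **3)** The same proof weakens ergodicity to communication, with the diameter in place of the inverse spectral gap.

## 2 PROBLEM FORMULATION

Let $\langle\mathcal S,\mathcal A,p\rangle$ be an MDP with $S$ states, $A$ actions and unknown kernel $p$. The agent follows a single trajectory of $n$ steps. From the visit counts $T$ it forms the estimate $\hat p(s'|s,a):=T(s,a,s')/T^+(s,a)$, where $T^+:=\max\{T,1\}$. The average and worst-case errors are

$$
\mathcal E_n:=\frac1{SA}\sum_{s,a}\|\hat p(\cdot|s,a)-p(\cdot|s,a)\|_1,\qquad
\mathcal W_n:=\max_{s,a}\|\hat p(\cdot|s,a)-p(\cdot|s,a)\|_1 .
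$$

For $\epsilon,\delta\in(0,1)$, the sample complexity $\mathcal C^{\mathcal E}(\epsilon,\delta)$ is the smallest budget $n$ with $\mathbb P(\mathcal E_n\le\epsilon)\ge1-\delta$. We define $\mathcal C^{\mathcal W}$ in the same way.

Throughout, omitted arguments of a count or an occupancy measure are summed over, as in $\lambda(s)=\sum_a\lambda(s,a)$. The notation $O(\cdot)$ hides only absolute constants, and $\widetilde O(\cdot)$ also hides logarithmic factors. We write

$$\ell_m:=\log(6SAm/\delta)>1,\qquad \ell:=\ell_n .$$

### 2.1 The Surrogate Objectives

The stationary state-action distributions of a kernel $p$ form the set

$$
\Lambda^{(p)}:=\Big\{\lambda\in\Delta(\mathcal S\times\mathcal A):\ \lambda(s')=\sum_{s,a}\lambda(s,a)\,p(s'|s,a)\ \text{ for all } s'\Big\}.
$$

For $\eta>0$, let $\Lambda^{(p)}_\eta$ be the subset on which every entry is at least $\eta$. With $\sigma(y):=\sqrt{y(1-y)}$, the *transitional noise* is

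$$
V(s,a):=\frac1c\sum_{s'}\sigma\big(p(s'|s,a)\big),
$$

where the normalization $c\in\{1,\sqrt S\}$ is discussed below. By Cauchy-Schwarz, $V\le\sqrt S$. Let

$$
G(u,v):=\frac{v}{\sqrt{u+1/n}}+\frac{S}{\sqrt n\,(u+1/n)} .
$$

Given a noise vector $v\ge0$, the two objectives of Tarbouriech et al. (2020) are

$$
\mathcal L_n^{\mathcal E}(\lambda;v):=\frac1{SA}\sum_{s,a}G\big(\lambda(s,a),v(s,a)\big),\qquad
\overline{\mathcal L}_n^{\mathcal W}(\lambda;v):=\log\sum_{s,a}e^{G(\lambda(s,a),v(s,a))}.
$$

We write $\mathcal L_n$ for either one and $\nabla$ for the gradient in $\lambda$. Both are convex in $\lambda$, since $G$ is convex in $u$ and the mean and log-sum-exp are convex and nondecreasing. The benchmarks are

$$
\mathcal L_\infty^{\mathcal E}(\lambda):=\frac1{SA}\sum_{s,a}\frac{V(s,a)}{\sqrt{\lambda(s,a)}},\qquad
\mathcal L_\infty^{\mathcal W}(\lambda):=\max_{s,a}\frac{V(s,a)}{\sqrt{\lambda(s,a)}},
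$$

with minimizers $\lambda_\star^{\mathcal E}$ and $\lambda_\star^{\mathcal W}$ over $\Lambda^{(p)}$.

**Discussion.** Tarbouriech et al. (2020) define the noise with $c=\sqrt S$, but their leading term $\widetilde O(\mathcal L_\infty(\lambda_\star)/\sqrt n)$ is the one that corresponds to $c=1$. A factor $\sqrt S$ is dropped in step (c) of the proof of their Prop. 2. Read literally, the printed statement is false, as the following example shows (see App. B).

**Proposition 1.** *Let $c=\sqrt S$, $A=1$, $S\ge2$ and $p(s'|s,a)=1/S$. If $n\ge512S^2$, then with probability at least $1/512$,*

$$
\mathcal W_n\ge\mathcal E_n\ge\frac{\sqrt S}{32}\cdot\frac{\mathcal L_\infty(\lambda_\star)}{\sqrt n},
$$

*where $\mathcal L_\infty(\lambda_\star)=\sqrt{S-1}$ for both objectives.*

There are two natural repairs, and we prove both at once. With $c=1$, the normalization used by Gu et al. (2026b), the printed error bounds hold verbatim. With $c=\sqrt S$, they hold once the factor $\sqrt S$ is restored.

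## 3 A DIRECT ANALYSIS OF FW-ModEst

In this section we recall the algorithm, state three lemmas and give the main theorem. All proofs are in App. A.

### 3.1 The Algorithm

There are $K:=\lceil n^{1/3}\rceil\le 2n^{1/3}$ episodes. Episode $k$ ends at time $t_k:=\min\{k^3,n\}$. Its length $\tau_k:=t_k-t_{k-1}$ is thus $3k^2-3k+1$, except that the last episode may be shorter. In all cases,

$$\tau_k\le3k^2,\qquad \tau_k/t_k\le 3/k .$$

Let $N_k(s,a,s')$ count the transitions of episode $k$. Let $T_k$, $\hat p_k$ and $\lambda_k:=T_k/t_k$ be the state-action counts, estimate and frequencies after $k$ episodes, with $\lambda_0$ uniform.

Writing $m=T_k^+(s,a)$, the confidence set $\mathcal B_k$ consists of the kernels $\tilde p$ such that, for all $(s,a,s')$,

$$
|\tilde p(s'|s,a)-\hat p_k(s'|s,a)|\le2\sigma\big(\hat p_k(s'|s,a)\big)\sqrt{\frac{\ell_m}{m}}+\frac{6\ell_m}{m}. \tag{1}
$$

The noise estimate is

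$$
\hat V_k^+(s,a):=\frac1c\sum_{s'}\Bigg(\sigma\big(\hat p_k(s'|s,a)\big)+\sqrt{\frac{2\log(4S^2Am^2/\delta)}{m}}\Bigg). \tag{2}
$$

In episode $k$, FW-ModEst computes $g_k:=\nabla\mathcal L_n(\lambda_{k-1};\hat V^+_{k-1})$ and solves

$$
(\tilde p_k,\phi_k)\in\arg\min\big\{\langle g_k,\phi\rangle:\ \tilde p\in\mathcal B_{k-1},\ \phi\in\Lambda_\eta^{(\tilde p)}\big\}. \tag{3}
$$

This is the extended linear program of Tarbouriech et al. (2020, Sect. 3.2). The algorithm then executes $\pi_k(a|s):=\phi_k(s,a)/\phi_k(s)$ for $\tau_k$ steps. If (3) is infeasible, $\pi_k$ may be any stationary policy.

All the probability we need is contained in one event.

**Lemma 1.** *With probability at least $1-\delta$, the following hold for all $k\le K$ and all $(s,a,s')$, where $m=T_k^+(s,a)$:*

1. *$p\in\mathcal B_k$, and $\|\tilde p(\cdot|s,a)-p(\cdot|s,a)\|_1\le14S\ell/\sqrt m$ for every $\tilde p\in\mathcal B_k$.*
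2. *$|\hat V_k^+(s,a)-V(s,a)|\le4S\sqrt{\ell/m}$.*
3. *$\|\hat p_K(\cdot|s,a)-p(\cdot|s,a)\|_1\le\frac{8c\ell}{\sqrt n}\,G\big(\lambda_K(s,a),V(s,a)\big)$.*
4. *If $k\ge1$, then $|N_k(s,a,s')-N_k(s)\pi_k(a|s)p(s'|s,a)|\le2\sqrt{\tau_k\ell}$.*

### 3.2 Tracking by Cuts

The connectivity of the MDP enters only through the *exit probability*

$$
\rho:=\min_{\emptyset\ne C\subsetneq\mathcal S}\ \max_{s\in C,\,a\in\mathcal A}\ p(\mathcal S\setminus C\,|\,s,a),
$$

with $\rho:=1$ if $S=1$. Suppose that $\rho>0$. A plan with mass at least $\eta$ on every pair sends flow at least $\eta\rho$ out of every such set $C$ under the *true* kernel, whichever kernel was used for planning. The next lemma, which involves no randomness, shows that this suffices for tracking.

**Lemma 2 (cut lemma).** *Let $\tilde p$ be any kernel, $\phi\in\Lambda_\eta^{(\tilde p)}$ and $\pi(a|s)=\phi(s,a)/\phi(s)$. Let $N$ count the transitions of any trajectory of $\tau$ steps, and set*

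$$
\xi:=\sum_{s,a,s'}\big|N(s,a,s')-N(s)\pi(a|s)p(s'|s,a)\big|,\qquad
\zeta:=\sum_{s,a}N(s)\pi(a|s)\,\|\tilde p(\cdot|s,a)-p(\cdot|s,a)\|_1 .
$$

*Then*

$$
\sum_{s,a}|N(s,a)-\tau\phi(s,a)|\le\frac{S\,(1+\xi+\zeta)}{\eta\rho}.
$$

The model error $\zeta$ is weighted by actual visits. A poorly known pair is therefore costly only while it is being sampled, and we can sum over all episodes without first waiting for an accurate model. Define

$$
H:=\frac{280\,S^3A\,\ell}{\eta^2\rho}.
$$

**Lemma 3.** *If $\Lambda^{(p)}_\eta\neq\emptyset$, then on the event of Lem. 1,*

$$
\sum_{k=1}^K\sum_{s,a}|N_k(s,a)-\tau_k\phi_k(s,a)|\le\frac\eta2\,Hn^{2/3}.
$$

### 3.3 Sample Complexity

Tarbouriech et al. (2020) make two assumptions. Of the first, we need only the part concerning $\lambda_\star$.

**Assumption 1.** The minimizer $\lambda_\star$ for the chosen objective belongs to $\Lambda_\eta^{(p)}$.

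**Assumption 2.** The MDP is ergodic, and the chain of every stationary policy has pseudo-spectral gap at least $\gamma_{\min}>0$.

The pseudo-spectral gap of a chain $P$ with time reversal $P^*$ is $\max_{i\ge1}\operatorname{gap}\big((P^*)^iP^i\big)/i$, where $\operatorname{gap}$ is one minus the second largest eigenvalue (Paulin, 2015). We use Asm. 2 only to bound $\rho$ from below.

**Proposition 2.** *Under Asm. 1 and 2, $\rho\ge\eta\gamma_{\min}/2$. In any communicating MDP with diameter $D$, $\rho\ge1/D$.*

**Theorem 1.** *Suppose that Asm. 1 holds and $\rho>0$, and let $\Theta:=\big(S^3A/(\eta^2\rho)\big)^3$. For every budget $n$, with probability at least $1-\delta$, FW-ModEst run with the corresponding objective satisfies*

$$
\mathcal E_n\le8c\ell\,\frac{\mathcal L_\infty^{\mathcal E}(\lambda_\star^{\mathcal E})}{\sqrt n}+O\bigg(\Big(\frac{\Theta\ell^3}{n}\Big)^{5/6}\bigg),
$$

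$$
\mathcal W_n\le8c\ell\,\frac{\mathcal L_\infty^{\mathcal W}(\lambda_\star^{\mathcal W})+\log(SA)}{\sqrt n}+O\bigg(\Big(\frac{\Theta\ell^3}{n}\Big)^{5/6}\bigg).
$$

*Consequently,*

$$
\mathcal C^{\mathcal E}(\epsilon,\delta)=\widetilde O\bigg(\frac{c^2\mathcal L_\infty^{\mathcal E}(\lambda_\star^{\mathcal E})^2}{\epsilon^2}+\frac{\Theta}{\epsilon^{6/5}}\bigg),\qquad
\mathcal C^{\mathcal W}(\epsilon,\delta)=\widetilde O\bigg(\frac{c^2\big(\mathcal L_\infty^{\mathcal W}(\lambda_\star^{\mathcal W})+\log(SA)\big)^2}{\epsilon^2}+\frac{\Theta}{\epsilon^{6/5}}\bigg).
$$

**Relation to the original theorem.** Under Asm. 1 and 2, Prop. 2 gives $\Theta\le\big(2S^3A/(\eta^3\gamma_{\min})\big)^3$. This is Thm. 1 of Tarbouriech et al. (2020), with the normalization corrected as in Sect. 2.1. They write the sufficient budget with the symbol $\Omega$, whereas we state it as an upper bound on $\mathcal C$. Without Asm. 2, we still have $\Theta\le(S^3AD/\eta^2)^3$ in every communicating MDP, including periodic ones.

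**Limitations.** The original theorem asks for a polynomial $\Theta$, and we have not optimized its degree. The appendix of Tarbouriech et al. (2020) indicates smaller exponents, read off from the known-model analysis. We do not claim those exponents.

## 4 CONCLUSION

We proved the guarantees of FW-ModEst from two scalar tail bounds, flow conservation and convexity. The constraint $\phi\ge\eta$, originally imposed to make the objective smooth, also pushes flow through every cut. This alone makes the trajectory follow the plan, so no mixing assumption is needed.

## A Proofs in Sect. 3

We use two classical bounds, valid for every $z>0$.

- **Hoeffding (1963, Thm. 1).** If $\hat y$ is the mean of $m$ independent Bernoulli$(y)$ variables, then $\mathbb P(m\operatorname{kl}(\hat y,y)>z)\le2e^{-z}$, where $\operatorname{kl}$ is the binary relative entropy.
- **Azuma (1967).** A sum of $\tau$ martingale differences in $[-1,1]$ exceeds $\sqrt{2\tau z}$ in absolute value with probability at most $2e^{-z}$.

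**Proof of Lemma 1.** Draw in advance an i.i.d. sequence of successors for each pair $(s,a)$, to be used in order. Apply the first bound with $z=2\ell_m$ to every triple $(s,a,s')$ and every $m\ge1$. Apply the second with $z=2\ell$ to every triple and episode, using the differences

$$\mathbb 1\{(s_t,a_t,s_{t+1})=(s,a,s')\}-\mathbb 1\{s_t=s\}\,\pi_k(a|s)p(s'|s,a).$$

The total failure probability is at most

$$
2S^2A\Big(\frac{\delta}{6SA}\Big)^2\Big(\sum_{m\ge1}\frac1{m^2}+\frac K{n^2}\Big)\le\delta .
$$

Outside these failures, point 4 holds.

Now fix $k$ and a triple. Write $y=p(s'|s,a)$, $\hat y=\hat p_k(s'|s,a)$, $d=|y-\hat y|$ and $\alpha=\ell_m/m$. Let $\sigma_-\le\sigma_+$ be the two numbers $\sigma(y)$ and $\sigma(\hat y)$. We claim that

$$
d\le2\sigma_-\sqrt\alpha+4\alpha. \tag{4}
$$

This is trivial if the pair is unvisited or $y\in\{0,1\}$. Otherwise, since $\sigma^2$ is 1-Lipschitz,

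$$
2\alpha\ge\operatorname{kl}(\hat y,y)=\int_{\hat y}^{y}\frac{w-\hat y}{\sigma^2(w)}\,dw\ge\frac{d^2}{2(\sigma_-^2+d)},
$$

and solving for $d$ gives (4).

*Point 1.* By (4), $p\in\mathcal B_k$. The radius in (1) is at most $7\ell/\sqrt m$, so the triangle inequality gives the bound.

*Point 2.* By (4), $\sigma_+^2\le\sigma_-^2+d\le(\sigma_-+2\sqrt\alpha)^2$, so $|\sigma(\hat y)-\sigma(y)|\le2\sqrt\alpha$. The square-root bonus in (2) is also at most $2\sqrt\alpha$. Sum over $s'$ and use $c\ge1$.

*Point 3.* Let $T=T_K(s,a)$. Summing (4) over $s'$ and using $m\ge(T+1)/2$ bounds the error by

$$8c\ell\Big(\frac{V(s,a)}{\sqrt{T+1}}+\frac S{T+1}\Big)=\frac{8c\ell}{\sqrt n}\,G\big(T/n,V(s,a)\big).\qquad\blacksquare$$

**Proof of Lemma 2.** Let $x(s):=N(s)/\phi(s)$. We show that $x$ is nearly constant. Define the true and planned flows

$$r(s,a,s'):=\phi(s,a)p(s'|s,a),\qquad q(s,a,s'):=\phi(s,a)\tilde p(s'|s,a).$$

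A function of the state multiplies a flow through its first argument. With this convention, $\xi=\|N-xr\|_1$ and $\zeta=\|x(r-q)\|_1$.

Let $\theta<\theta'$ be two consecutive values taken by $x$. Put $C:=\{s:x(s)\ge\theta'\}$ and $y:=\min\{x,\theta\}$. The net outflow from $C$,

$$
\partial f:=\sum_{s\in C,\,a,\,s'\notin C}f(s,a,s')-\sum_{s\notin C,\,a,\,s'\in C}f(s,a,s'),
$$

is linear in $f$ and satisfies $|\partial f|\le\|f\|_1$. We make three observations.

- $\partial N\le1$, because exits from $C$ and entries into $C$ alternate along a trajectory.
- $\partial(yq)\ge\theta\,\partial q=0$, because $y=\theta$ on $C$, $y\le\theta$ elsewhere, and $\phi$ is stationary for $\tilde p$.
- $\partial\big((x-y)r\big)\ge(\theta'-\theta)\eta\rho$, because $x-y$ vanishes outside $C$ and is at least $\theta'-\theta$ on $C$, while $r$ sends at least $\eta\rho$ out of $C$.

Apply $\partial$ to the identity

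$$
(x-y)r=N-yq-(N-xr)-y(r-q).
$$

Since $0\le y\le x$, we obtain $(\theta'-\theta)\eta\rho\le1+\xi+\zeta$.

There are at most $S-1$ such gaps, and $\tau=\sum_s\phi(s)x(s)$ lies between $\min x$ and $\max x$. Therefore

$$
\sum_{s,a}|N(s,a)-\tau\phi(s,a)|\le\xi+\sum_{s,a}\phi(s,a)\,|x(s)-\tau|\le\xi+(S-1)\frac{1+\xi+\zeta}{\eta\rho}.
$$

The claim follows because $\eta\rho\le1$. $\blacksquare$

**Proof of Lemma 3.** Since $p\in\mathcal B_{k-1}$, program (3) is feasible in every episode. Let $\xi_k$ and $\zeta_k$ be the quantities of Lem. 2 for episode $k$.

Point 4 of Lem. 1 and $\tau_k\le3K^2$ give $\xi_k\le4S^2A\ell K$. Replacing $N_k(s)\pi_k(a|s)$ by $N_k(s,a)$ changes $\zeta_k$ by at most $2\xi_k$. Hence

$$
1+\xi_k+\zeta_k\le13S^2A\ell K+\sum_{s,a}N_k(s,a)\,\|\tilde p_k(\cdot|s,a)-p(\cdot|s,a)\|_1 .
$$

Fix $(s,a)$ and sum its term over $k$. The episodes with $T_{k-1}(s,a)<K^2$ together contain at most $K^2+3K^2$ visits to the pair, and each contributes at most $2$. There are at most $K^3$ other visits, and each contributes at most $14S\ell/K$ by point 1 of Lem. 1. Thus

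$$
\sum_{k=1}^K(1+\xi_k+\zeta_k)\le(13+8+14)\,S^2A\ell K^2\le140\,S^2A\ell\,n^{2/3}.
$$

Multiplying by $S/(\eta\rho)$ and applying Lem. 2 completes the proof. $\blacksquare$

**Proof of Thm. 1.** Note that $H^3=280^3\,\Theta\ell^3$. If $n<H^3$, the error bounds are trivial, since both errors are at most $2$. Assume $n\ge H^3$ and work on the event of Lem. 1. Asm. 1 implies $S\le1/\eta$.

① **First**, we locate the iterates. Let $j$ be the first index with $t_j\ge Hn^{2/3}$. It exists because $n\ge H^3$, and $t_j\le Hn^{2/3}+3K^2\le2Hn^{2/3}$. Every plan has entries at least $\eta$, so Lem. 3 gives, for $k\ge j$,

$$
T_k(s,a)\ge\eta t_k-\tfrac\eta2Hn^{2/3}\ge\tfrac\eta2\,t_k\ge16S^2\ell\,n^{2/3}.
$$

With point 2 of Lem. 1, this yields

$$
\lambda_k\ge\eta/2,\qquad\|\hat V_k^+-V\|_\infty\le n^{-1/3}\qquad(k\ge j). \tag{5}
$$

All pairs $(\lambda,v)$ used below thus lie in the box $[\eta/2,1]^{SA}\times[0,2\eta^{-1/2}]^{SA}$. On this box, since $S\le\sqrt n$, the derivatives $G_u,G_v$ are $O(\eta^{-2})$ and $G_{uu},G_{uv}$ are $O(\eta^{-3})$.

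Coordinate $i$ of $\nabla\mathcal L_n(\lambda;v)$ equals $w_i\,G_u(\lambda(i),v(i))$. Here $w$ is either uniform or the softmax of the values $G_i:=G(\lambda(i),v(i))$. In the second case, $\sum_{i'}|\partial w_i/\partial G_{i'}|=2w_i(1-w_i)\le1$. By the product rule, in the sup norm on the box,

$$
\nabla\mathcal L_n\ \text{ is bounded by } O(\eta^{-2})\ \text{ and is } O(\eta^{-4})\text{-Lipschitz in }(\lambda,v). \tag{6}
$$

② **Second**, we telescope. Let $L:=\mathcal L_n(\cdot\,;V)$ and $R_k:=L(\lambda_k)-L(\lambda_\star)$, and view $N_k$ as a vector indexed by pairs. For $k>j$, convexity and $t_k\lambda_k-t_{k-1}\lambda_{k-1}=N_k$ give

$$
\begin{aligned}
t_kR_k-t_{k-1}R_{k-1}
&=t_{k-1}\big(L(\lambda_k)-L(\lambda_{k-1})\big)+\tau_k\big(L(\lambda_k)-L(\lambda_\star)\big)\\
&\le\langle\nabla L(\lambda_k),\,N_k-\tau_k\lambda_\star\rangle\\
&\le\langle\nabla L(\lambda_k),\,N_k-\tau_k\phi_k\rangle+\tau_k\langle\nabla L(\lambda_k)-g_k,\,\phi_k-\lambda_\star\rangle\\
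&\le O(\eta^{-2})\,\|N_k-\tau_k\phi_k\|_1+O(\eta^{-4})\,\tau_k\big(3/k+n^{-1/3}\big).
\end{aligned}
$$

The third line uses $\langle g_k,\phi_k-\lambda_\star\rangle\le0$, which holds because $(p,\lambda_\star)$ is feasible in (3). The last line uses (5), (6) and $\|\lambda_k-\lambda_{k-1}\|_\infty\le\tau_k/t_k\le3/k$.

Now sum over $k>j$. Lem. 3 bounds the first terms. For the second, $\sum_k\tau_k(3/k+n^{-1/3})\le9K^2+n^{2/3}$. The initial term satisfies $t_jR_j\le O(\eta^{-2}Hn^{2/3})$ by (6). Since $t_K=n$ and $H\ge\eta^{-2}$,

$$
L(\lambda_K)\le L(\lambda_\star)+O\big(\eta^{-2}Hn^{-1/3}\big). \tag{7}
$$

③ **Finally**, we return to the estimation error. Let $L_\star$ denote $\mathcal L^{\mathcal E}_\infty(\lambda_\star^{\mathcal E})$ or $\mathcal L^{\mathcal W}_\infty(\lambda_\star^{\mathcal W})+\log(SA)$, according to the objective.

Log-sum-exp lies between the maximum and the maximum plus $\log(SA)$. In both cases, therefore, $L(\lambda_\star)\le L_\star+S/(\eta\sqrt n)$, and point 3 of Lem. 1 bounds the error by $8c\ell\,L(\lambda_K)/\sqrt n$. By (7), together with $S/\eta\le H$ and $c\ell\eta^{-2}\le H$, the error is at most

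$$
\frac{8c\ell L_\star}{\sqrt n}+O\Big(\frac{H^2}{n^{5/6}}\Big).
$$

Since $H^2\le(H^3)^{5/6}$, both error bounds follow.

These bounds are at most $\epsilon$ once $n/\ell^3$ exceeds a large enough absolute constant times $n_0:=c^2L_\star^2/\epsilon^2+\Theta/\epsilon^{6/5}$. This happens for some $n=O\big(n_0\log^3(6SAn_0/\delta)\big)$, which gives the sample complexities. $\blacksquare$

**Proof of Prop. 2.** The case $S=1$ needs no argument, since then $\rho=1$. Otherwise let $C$ attain the minimum defining $\rho$. Under any policy, each step from $C$ leaves it with probability at most $\rho$. Leaving thus takes at least $1/\rho$ steps in expectation, so $D\ge1/\rho$.

For the first claim, let $P$ be the chain of the policy associated with $\lambda_\star$. Its stationary law is $\mu(s)=\lambda_\star(s)\ge\eta$. Started from $\mu$, a step of $P$ exits $C$ with probability at most $\mu(C)\rho$. The same holds for $P^*$, because the stationary flows into and out of $C$ are equal.

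A step of $Q:=(P^*)^iP^i$ consists of $2i$ such steps, each started from $\mu$. The Rayleigh quotient of $\mathbb 1_C$ and a union bound give

$$
\operatorname{gap}(Q)\,\mu(C)\,\mu(\mathcal S\setminus C)\le\sum_{s\in C}\mu(s)\,Q(s,\mathcal S\setminus C)\le2i\,\mu(C)\rho .
$$

Thus $\operatorname{gap}(Q)/i\le2\rho/\eta$ for every $i$, and so $\gamma_{\min}\le2\rho/\eta$. $\blacksquare$

## B Proofs in Sect. 2

This appendix is not used in the proof of Thm. 1.

**Proof of Prop. 1.** The only stationary distribution is uniform and $V=\sqrt{1-1/S}$, so $\mathcal L_\infty(\lambda_\star)=\sqrt{S-1}$. By symmetry we may take the initial state uniform, which makes all states i.i.d. Let

$$
M(s,s'):=\sum_{t=1}^n\mathbb 1\{s_t=s\}\big(\mathbb 1\{s_{t+1}=s'\}-1/S\big).
$$

The summands are martingale differences, so $\mathbb EM^2=b^2:=n(S-1)/S^3\ge1$. Those with $t$ of a given parity are independent, centered and bounded by $1$, so their sum has fourth moment at most $3b^4+b^2\le4b^4$. Hence $\mathbb EM^4\le64b^4$, and Hölder's inequality gives $\mathbb E|M|\ge b/8$.

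The variable $Z:=\sum_{s,s'}|M(s,s')|$ therefore has $\mathbb EZ\ge S^2b/8$ and $\mathbb EZ^2\le S^4b^2$. The Paley-Zygmund inequality $\mathbb P(Z\ge\mathbb EZ/2)\ge(\mathbb EZ)^2/(4\,\mathbb EZ^2)$ shows that $Z\ge S^2b/16$ with probability at least $1/256$.

By Chebyshev's inequality and a union bound, some state is visited more than $2n/S$ times with probability at most $S^2/n\le1/512$. So with probability at least $1/512$,

$$
\mathcal E_n\ge\frac Z{2n}\ge\frac{\sqrt{S(S-1)}}{32\sqrt n}.\qquad\blacksquare
$$

This MDP satisfies the assumptions of Tarbouriech et al. (2020) with $\eta=1/S$ and $\gamma_{\min}=1$. Take $\delta=10^{-3}$ and let $n$ be a large enough fixed power of $S$. Any remainder $\mathrm{poly}(S)\,n^{-5/6}$ is then negligible, and all logarithms are $O(\log S)$. Letting $S\to\infty$ shows that the factor $c=\sqrt S$ cannot be removed from Thm. 1.
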